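# A Sharp Additive Bound Between the Bidirected and Hypergraphic Relaxations for Steiner Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldmann, Könemann, Olver and Sanità proved that a solution of the bidirected cut relaxation (BCR) for Steiner tree converts into a solution of the hypergraphic relaxation (HYP) of the same cost, provided that no Steiner vertex has three Steiner neighbours. We remove this hypothesis and determine the price of doing so.

In every instance, a BCR solution $(y,z)$ converts in polynomial time into a HYP solution whose cost exceeds that of $z$ by at most $\sum_v(\rho(v)/2-1)\,y_v\,d(v)$. The sum ranges over the Steiner vertices, and $d(v)$ is the distance to the nearest terminal. The parameter $\rho(v)$ lies between 2 and the larger of 2 and the number of Steiner neighbours of $v$. The bound is attained for every value of $\rho$.

We also show that the two optima are within a factor $4/3$ when the Steiner vertices induce trees, each with its branch vertices on one path. For three terminals, we show that the optima agree for all costs exactly when the graph has no rooted butterfly minor.

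## 1 Introduction

A Steiner tree instance consists of a connected graph $G=(V,E)$, edge costs $c\ge0$, and a set $R\subseteq V$ of at least two terminals. The task is to find a cheapest tree containing $R$. Vertices outside $R$ are *Steiner vertices*, and an edge joining two of them is a *Steiner edge*. A vertex incident with at least three Steiner edges is a *claw centre*.

Two relaxations have shaped the study of this problem. The hypergraphic relaxation underlies the $(\ln4+\varepsilon)$-approximation of Byrka et al. [3], a factor recently lowered to 1.288 using another LP [13]. HYP has integrality gap at most $\ln 4$, but it is NP-hard to solve [11]. The bidirected cut relaxation has a compact formulation, but it is weaker. Its integrality gap was shown to be below 2 by Byrka, Grandoni and Traub [4], and at most 1.898 by Paschmanns and Traub [16].

The two relaxations agree on *quasi-bipartite* instances, which have no Steiner edges [5, 8, 11]. The closest earlier work is that of Feldmann, Könemann, Olver and Sanità [6], who extended this to instances without claw centres. They showed that one claw centre can separate the optima, and that deciding equality is NP-hard when the Steiner vertices induce a star. They also asked whether the ratio of the optima is always bounded by a constant below $2/\ln4\approx1.443$. The worst-case ratio is known to be at least $6/5$ [19] and at most $12/7$ [16, Theorems 1.3 and 1.5].

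Neither line of work says how much an individual claw centre can cost. The conversion of [6] may fail as soon as one is present, and the factor $12/7$ does not depend on where the claw centres are. We give a conversion that always succeeds and charges each claw centre separately.

### 1.1 The two relaxations

Write $E(S)$ for the edges with both ends in $S$, and $c(z)=\sum_e c_ez_e$. Following [6], we use the undirected form of BCR. It minimizes $c(z)$ over $y,z\ge0$ subject to

$$z(E(S))\le y(S)-\max_{v\in S}y_v\quad(\emptyset\ne S\subseteq V),\qquad z(E)=y(V)-1,\qquad y_t=1\quad(t\in R).$$

These constraints imply $y\le1$. The optimum equals the least cost of arc capacities that let each terminal send a unit flow to a fixed root terminal [10].

A *component* is a tree $C$ in $G$ whose set $R(C)$ of terminals is nonempty and consists of leaves. HYP minimizes $\sum_C c(C)x_C$ over $x\ge0$ subject to

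$$\sum_C x_C(|R(C)\cap S|-1)^+\le|S|-1\quad(\emptyset\ne S\subseteq R),$$

with equality for $S=R$. We denote the two optimal values by bcr and hyp. Always $\mathrm{bcr}\le\mathrm{hyp}$ [17]. We use the quasi-bipartite case of the known conversion.

**Fact A** ([6, Sections 2–4]; see also [8, 11]). *In a quasi-bipartite instance, given a feasible solution $(y,z)$ of BCR, one can find in polynomial time a feasible solution $x$ of HYP with $\sum_{C\ni e}x_C=z_e$ for every edge $e$ and $\sum_{C\ni v}x_C=y_v$ for every Steiner vertex $v$.*

### 1.2 Our contributions

Let $v$ be a Steiner vertex, and let $d(v)$ be its distance to $R$. A *$k$-fan* at $v$ is a 2-connected subgraph $B$ of $G-v$ together with $k$ paths from $v$ to $B$. The paths must pairwise share only $v$, and each must begin with a Steiner edge. Let $\rho(v)$ be the largest $k\ge3$ for which a $k$-fan at $v$ exists, and put $\rho(v)=2$ if there is none. Thus $\rho(v)$ exceeds 2 only at a claw centre, where it is at most the number of Steiner neighbours.

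**Theorem 1.** *In every instance, a feasible solution $(y,z)$ of BCR can be converted in polynomial time into a feasible solution of HYP of cost at most*

$$c(z)+\sum_{v\in V\setminus R}\Big(\frac{\rho(v)}2-1\Big)\,y_v\,d(v).$$

Without claw centres the sum vanishes, and we recover the conversion of [6], with "at most" in place of "equal" cost. The sum also vanishes on series-parallel graphs, since a 3-fan yields a $K_4$ minor. There BCR is known to be exact [9, 18]. In general the sum depends on the claw centres alone, and its coefficients cannot be lowered.

**Theorem 2.** *For every $k\ge3$ there is an instance with a single claw centre $h$, where $\rho(h)=k$, and an optimal BCR solution for which $\mathrm{hyp}-\mathrm{bcr}=(k/2-1)\,y_h\,d(h)>0$.*

The same method gives a multiplicative bound, with no restriction on the number or the degrees of the claw centres.

**Theorem 3.** *Suppose that a set $U$ of Steiner vertices contains all claw centres, that $G[U]$ has maximum degree at most 2, and that each connected component of $G-R-U$ is joined to $U$ by at most one edge. Then $\mathrm{hyp}\le\frac43\,\mathrm{bcr}$.*

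The hypothesis holds whenever the Steiner vertices induce trees, each having its branch vertices on one path. This includes the instances that are shown to be hard in [6]. On this class the question of [6] therefore has a positive answer, and by [11] the integrality gap of BCR is at most $\frac43\ln4<1.849$.

Finally, the *butterfly* is the graph with vertices $h,v_1,v_2,v_3,t_1,t_2,t_3$, three *spokes* $hv_i$, and six *rim edges* $v_it_j$ for $i\ne j$. A butterfly minor is *rooted* if the branch set of each $t_j$ contains a terminal.

**Theorem 4.** *Let $|R|=3$. Then $\mathrm{bcr}=\mathrm{hyp}$ for all costs $c\ge0$ if and only if $G$ has no rooted butterfly minor.*

The butterfly is the standard example in network coding, whose advantage is measured by the integrality gap of BCR [1]. Yin et al. [20] related the need for coding to $K_4$ minors.

Our conversion does not extract components greedily as in [6]. It first assembles the Steiner edges into trees and then attaches the terminals. It uses one orientation per root, as in Martin's spanning tree formulation [15]. The terminals are attached by a weighted form of Lovász's argument for trimming a hyperforest to a forest [14]; see [7] for its use with Steiner trees. Theorem 3 also uses the connecting paths of Borchers and Du [2].

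**Outline.** Section 2 describes the conversion. Sections 3 and 4 prove that it is correct and efficient. Sections 5, 6 and 7 prove Theorems 3, 4 and 2, respectively.

## 2 A constructive map for arbitrary instances

Call $(y,z)\ge0$ *admissible* if $y\le1$, $y=1$ on $R$, $z(E)=y(V)-1$, and $z(E(S))\le y(S)-1$ for every $S$ meeting $R$. Feasible BCR solutions are admissible. We prove Theorem 1 for all admissible pairs.

**Orientations.** A *system* consists of $(y,z)$, with $y=1$ on $R$, and a nonnegative function $o_t$ on the arcs for each terminal $t$, such that:

- $o_t(u,v)+o_t(v,u)=z_{uv}$ for every edge $uv$;
- the out-degree $\sum_u o_t(v,u)$ is $y_v$ for $v\ne t$, and $0$ for $v=t$.

Summing the out-degrees gives $z(E)=y(V)-1$. We write $o_t(v,X)=\sum_{u\in X}o_t(v,u)$.

For terminals $s\ne t$, let $D_{st}$ be the digraph of arcs on which $o_t>o_s$. Its reverse is $D_{ts}$. The system is *acyclic* if every $D_{st}$ is acyclic. It is *reduced* if $\min_t o_t(u,v)=0$ for every arc $(u,v)$.

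**Lemma 5.** *For every admissible $(y,z)$ there is an acyclic, reduced system $(y',z',o)$ with $y'\le y$ and $z'\le z$.*

*Proof.* For $b\ge0$ with $b(V)=z(E)$, the vector $z$ has a fractional orientation with out-degrees $b$ if and only if $z(E(S))\le b(S)$ for all $S$ [12]. Take $b=y$, except that $b_t=0$. Admissibility of $S$ gives the condition when $S$ meets $R$, and admissibility of $S\cup\{t\}$ gives it otherwise.

Fix an order of the arcs, and let each $o_t$ be lexicographically largest. Suppose that $D_{st}$ contains a directed cycle. We may shift a small amount of $o_s$ onto the arcs of this cycle from their reverses, and shift $o_t$ the opposite way. Both changes preserve out-degrees, and one of them is a lexicographic increase. This contradiction shows that the system is acyclic.

Now subtract $\min_t o_t(u,v)$ from every $o_t(u,v)$, and lower $z_{uv}$ and $y_u$ accordingly. The minimum is zero when $u\in R$. The digraphs $D_{st}$ do not change. ∎

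From now on $(y,z,o)$ is acyclic and reduced. The difference $o_t-o_s$ is a unit flow from $s$ to $t$. By conservation and acyclicity:

$$\text{every arc of }D_{st}\text{ is the first arc of a directed path in }D_{st}\text{ ending at }t.\tag{1}$$

**Strands.** Let $uv$ be a Steiner edge with $z_{uv}>0$. The values $o_t(u,v)$, $t\in R$, include $0$ and $z_{uv}$. For each two consecutive distinct values $\alpha<\beta$, create a parallel copy $a$ of $uv$, called a *strand*, of weight $w_a=\beta-\alpha$. Its *labels* at the two ends are

$$L(a,u)=\{t:o_t(u,v)\ge\beta\},\qquad L(a,v)=R\setminus L(a,u).$$

Both labels are nonempty. The following two properties hold, also with $u$ and $v$ exchanged:

- the strands of $uv$ with $t\in L(a,u)$ have total weight $o_t(u,v)$;
- if $t\in L(a,u)$ and $s\notin L(a,u)$, then $(u,v)\in D_{st}$.

A *junction* at $v$ is a possibly empty set of strands at $v$ whose labels at $v$ are pairwise disjoint. A *cover* at $v$ assigns nonnegative weights to junctions so that each strand $a$ at $v$ lies in junctions of total weight $w_a$. Its *value* is the sum of all the weights.

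We often *couple* two weighted lists with the same total weight. This means repeatedly pairing their first entries, with the smaller of the two remaining weights. It produces no more pairs than the two lists have entries.

**Algorithm 1.**

1. Compute the system of Lemma 5 and its strands.
2. At each Steiner vertex $v$, compute a cover of value $y_v+\eta_v$, where $\eta_v=(\rho(v)/2-1)y_v$.
3. Glue the junctions along their strands into weighted trees of Steiner vertices, called *threads*.
4. At each $v$, buy $\eta_v$ units of a shortest path to $R$. Distribute these, and the edges from $v$ to $R$, among the threads through $v$.
5. Regard each thread as one Steiner vertex, and apply Fact A.

## 3 Correctness of the map

### 3.1 Covers at a Steiner vertex

**Lemma 6.** *If $y\le1$, then each Steiner vertex $v$ has a cover of value $\chi=\rho(v)y_v/2$.*

Fix $v$, put $H=G-v$, and abbreviate $L(a,v)$ to $L(a)$. A strand on $vu$ is said to *end* at $u$. For $X\subseteq V(H)$, let $A_t(X)$ be the set of strands that end in $X$ and have $t\in L(a)$. Its weight is at most $o_t(v,X)\le y_v$. A vertex $p$ of $H$ is a *gate* of $X$ if every edge of $H$ with exactly one end in $X$ is incident with $p$.

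**Claim 1.** *If $X$ has a gate, then the sets $A_t(X)$, $t\in R\setminus X$, form a chain.*

*Proof.* If $A_s(X)$ and $A_t(X)$ are incomparable, there are $u,u'\in X$ with $(v,u)\in D_{st}$ and $(v,u')\in D_{ts}$. By (1), these arcs begin paths to $t$ and to $s$. Both paths leave $X$ without returning to $v$, so both visit the gate. Hence $D_{st}$ contains a path from $v$ to the gate and a path back, contradicting acyclicity. ∎

Let $F$ be the block forest of $H$. Its nodes are the vertices and the blocks of $H$, with bridges counted as blocks, and each block is adjacent to its vertices.

If $a$ ends at $u$, then by (1) every terminal of $L(a)$ is connected to $u$ in $H$. Let the *span* of $a$ be the smallest subtree of $F$ containing $u$ and $L(a)$. For a node $N$ of $F$, let $Q_N$ be the set of strands whose span contains $N$.

**Claim 2.** *For every vertex $p$ of $H$, the set $Q_p$ has weight at most $y_v$.*

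*Proof.* Let $X_1,\dots,X_\ell$ be the vertex sets of the connected components of $H-p$. A strand ending in $X_j$ belongs to $Q_p$ only if its label has a terminal outside $X_j$.

Suppose first that $R\subseteq X_j$ for some $j$. Then all strands of $Q_p$ end in $X=V(H)\setminus X_j$. This set has gate $p$ and contains no terminal. Labels are nonempty, so Claim 1 places all these strands in a single $A_t(X)$, of weight at most $y_v$.

Otherwise, Claim 1 gives for each $j$ a terminal $t_j\notin X_j$ such that $A_{t_j}(X_j)$ contains all strands of $Q_p$ ending in $X_j$. Let $E_j$ be the set of edges of $G$ with an end in $X_j$. Every vertex of $X_j$ has its full out-degree in $o_{t_j}$, so
$$o_{t_j}(v,X_j)\le z(E_j)-y(X_j).$$
The sets $E_j$ partition $E\setminus\{vp\}$. With $z_{vp}=0$ if that edge is absent, the weight of $Q_p$ is at most
$$z_{vp}+\sum_j\big(z(E_j)-y(X_j)\big)=z(E)-y(V)+y_v+y_p=y_v+y_p-1\le y_v.\qquad∎$$

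*Proof of Lemma 6.* Call a set of strands *scattered* if it meets each $Q_p$, $p\in V(H)$, at most once. A scattered set is a junction, because a span contains the label. We first cover each $Q_N$ by scattered subsets with value $\chi$, and then merge these covers.

*Vertices.* For a vertex $p$, use singletons and put the remaining weight on the empty set. This is possible by Claim 2, since $\chi\ge y_v$.

*Blocks.* Let $B$ be a block. For $u\in V(B)$, let $X_u$ be the vertex set of the connected component of $H-E(B)$ containing $u$. These sets are disjoint, and $u$ is a gate of $X_u$. Let $\Lambda_u$ consist of the strands of $Q_B$ ending in $X_u$.

At most $\rho(v)$ of the lists $\Lambda_u$ are nonempty. Indeed, either $B$ is a bridge, or the nonempty lists give a fan. Add empty lists to obtain exactly $\rho(v)$ lists.

The list $\Lambda_u$ is the union of the chain $A_t(X_u)$, $t\notin X_u$. Order it so that every member of this chain is a prefix. Then $Q_p\cap\Lambda_u$ is a prefix for each $p\in V(B)$. It is all of $\Lambda_u$ if $p=u$, and otherwise it is the union of the sets $A_t(X_u)$ with $t\in X_p$. In particular, each list has weight at most $y_v$.

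Arrange the lists cyclically. For each of the $\rho(v)$ consecutive pairs, lay out the first list from the left end of the interval $[0,y_v]$ and the second from the right end. Each strand occupies a length equal to its weight. Almost every point determines a set of at most two strands. Give each such set half the length of the points that determine it. Every list is laid out twice, so this covers $Q_B$ with value $\chi$.

For $p\in V(B)$, the two prefixes belonging to $Q_p$ have total length at most $y_v$ by Claim 2, so they do not overlap. Two spans that contain $B$ and share any vertex node also share a vertex of $B$. Hence all these sets are scattered.

*Merging.* Process each tree of $F$ one node at a time, keeping its processed part connected. Maintain a cover of value $\chi$, by scattered sets, of all strands whose spans contain a processed node.

Let the next node $N$ be adjacent to the processed node $N'$. The strands common to the current cover and to $Q_N$ are those of $I=Q_N\cap Q_{N'}$. One of $N,N'$ is a vertex, so a scattered set contains at most one strand of $I$. For each $a\in I$, couple the sets containing $a$ in the two covers. Couple also the sets avoiding $I$. In each case the total weights agree. Replace each coupled pair by its union.

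The union is scattered. An old strand outside $I$ and a new strand outside $I$ have their spans on opposite sides of the edge $NN'$. At the first node of a new tree of $F$, do the same with $I=\emptyset$. At the end, every strand is covered. ∎

### 3.2 From junctions to threads

The rest of the construction works with arbitrary covers.

**Proposition 7.** *Suppose that an acyclic, reduced system has a cover of value $y_v+\eta_v$ at each Steiner vertex $v$, where $\eta_v\ge0$. Then HYP has a feasible solution of cost at most $c(z)+\sum_v\eta_vd(v)$.*

We begin with an observation. Consider a walk $v_0,a_1,v_1,\dots,a_\ell,v_\ell$ along strands, in which $a_i$ and $a_{i+1}$ are distinct members of a junction at $v_i$. Then
$$L(a_{i+1},v_i)\subseteq R\setminus L(a_i,v_i)=L(a_i,v_{i-1}).$$
Choose $t\in L(a_\ell,v_{\ell-1})$ and $s\notin L(a_1,v_0)$. Every arc of the walk lies in $D_{st}$, so *the walk repeats no vertex*.

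Start with the junctions of all covers, viewed as weighted one-node trees. Process the strands in turn. For a strand $a$ on $uv$, the trees containing $a$ in a junction at $u$ have total weight $w_a$, and the same holds at $v$. Couple these two lists, and join each pair by $a$.

By the observation, no tree ever has two junctions at the same vertex. Nor can a tree appear in both lists, since its path from $v$ to $u$ followed by $a$ would repeat $v$. So the process is well defined. It ends with subtrees $\tau$ of $G-R$, the *threads*, with weights $\lambda_\tau$ satisfying
$$\sum_{\tau\ni v}\lambda_\tau=y_v+\eta_v,\qquad\sum_{\tau\ni e}\lambda_\tau=z_e$$
for all Steiner vertices $v$ and Steiner edges $e$. Splitting threads into copies if necessary, we may assume $\lambda_\tau\le1$.

Fix a terminal $t$, and direct each strand away from the end whose label contains $t$. A junction has at most one outgoing strand, so every thread has exactly one sink. The threads with an outgoing strand at $v$ have weight $o_t(v,V\setminus R)$. Therefore
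$$\text{the threads with sink }v\text{ have total weight }\ \eta_v+o_t(v,R).\tag{2}$$

### 3.3 Attaching the terminals

Form a weighted hypergraph whose node set $W$ consists of the terminals and the threads. Put $b_t=1$ for terminals and $b_\tau=\lambda_\tau$ for threads. Keep every edge $e$ between terminals, with weight $z_e$.

A *link* from a Steiner vertex $v$ to a terminal $q$ is a hyperedge consisting of $q$ and all threads through $v$. We create two kinds of links, omitting those of weight zero:

- for each edge $vq$, a link of weight $z_{vq}$ and cost $c_{vq}$;
- for each $v$, a link of weight $\eta_v$ and cost $d(v)$, which represents a shortest path from $v$ to $R$ with no internal terminal.

For $S\subseteq W$, let $\mathrm{sl}(S)$ be $b(S)-1$ minus the weight of the hyperedges contained in $S$. The hypergraph is *feasible* if $\mathrm{sl}(W)=0$ and $\mathrm{sl}(S)\ge0$ for all $S$ meeting $R$.

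**Lemma 8.** *This hypergraph is feasible.*

*Proof.* Fix $t\in R$. We distribute the weight of each hyperedge among its own nodes. For each edge $qu$ of $G$ with $q\in R$, give $o_t(q,u)$ to $q$. The links from $v$ have weight $\eta_v+o_t(v,R)$ left over. By (2), this can be distributed so that each thread $\tau$ with sink $v$ receives $\lambda_\tau$.

Now $t$ has received nothing, and every other node has received exactly its $b$-value. This gives $\mathrm{sl}(W)=0$, and $\mathrm{sl}(S)\ge0$ whenever $t\in S$. ∎

**Lemma 9.** *In a feasible hypergraph, let $e=\{q\}\cup P$ be a hyperedge of weight $w_e$, where $q\in R$, $q\notin P$ and $|P|\ge2$. Let $\tau\in P$. Then $w_e$ can be split between $e'=\{q,\tau\}$ and $e''=e\setminus\{\tau\}$ so that feasibility is preserved.*

*Proof.* Among the sets that do not contain $e$, let $S'$ have least slack subject to containing $e'$. Let $S''$ have least slack subject to containing $e''$. Both sets contain $q$, and their union contains $e$.

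Every hyperedge contributes submodularly to sl, and $e$ lies in $S'\cup S''$ but in neither set. Hence
$$\mathrm{sl}(S')+\mathrm{sl}(S'')\ge\mathrm{sl}(S'\cup S'')+\mathrm{sl}(S'\cap S'')+w_e\ge w_e.$$
Put weight $\min\{w_e,\mathrm{sl}(S')\}$ on $e'$, and put the rest, which is at most $\mathrm{sl}(S'')$, on $e''$. Sets containing $e$ keep their slack. Any other set contains at most one of $e',e''$, so its slack stays nonnegative. ∎

*Proof of Proposition 7.* Apply Lemma 9 until every link has been divided into edges between a terminal and a thread. Each such edge inherits the cost of its link. Merge parallel edges, adding their weights and keeping the cheapest.

We now have a quasi-bipartite instance whose Steiner vertices are the threads. Since the hypergraph is feasible and $b\le1$, the node and edge weights form a feasible BCR solution. Apply Fact A.

Expand each resulting star into its thread, together with the edges and paths that its links represent. The Steiner vertices of this subgraph are connected by Steiner edges. A spanning tree on them, together with one edge at each terminal, is a component of $G$ with the same terminal set. The constraints of HYP depend only on terminal sets, so the solution remains feasible.

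By Fact A, each thread and each edge is used with exactly its weight. The total cost is thus at most $c(z)+\sum_v\eta_vd(v)$. ∎

Lemmas 5 and 6 and Proposition 7 prove the cost bound of Theorem 1.

## 4 Efficiency of the map

Let $M$ be a common denominator of the input $(y,z)$. Each $o_t$ is a lexicographically largest point of a flow polytope. It is computable in polynomial time, and its entries are multiples of $1/M$. There are at most $|R||E|$ strands.

The values $\rho(v)$ can be read off the block forests. The cover built for each node of a block forest has polynomially many sets, and merging at most adds their numbers. Gluing along a strand does not increase the number of trees. So there are polynomially many threads.

A link containing $k$ threads requires $k-1$ applications of Lemma 9. Each application needs only the value $\mathrm{sl}(S')$. We find it by trying each node of $e\setminus e'$ as the excluded node and minimizing the submodular function sl.

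All weights up to this point can be kept multiples of $1/(2M)$. Fact A is applied once, to an instance of polynomial size. This completes the proof of Theorem 1. ∎

## 5 A factor of 4/3

We prove Theorem 3 by threading the paths that hang from $U$ and then replacing them by edges to terminals. The following lemma bounds the cost of the replacement.

**Lemma 10.** *Let $T$ be a tree whose leaves are a Steiner vertex $h$ and a nonempty set $P$ of terminals, with no other terminals. There is a tree of cost at most $\frac43c(T)$ whose vertices are $h$, $P$ and new Steiner vertices. It consists of*

- *one or two edges from $h$ to terminals, each costing the corresponding distance in $T$, and*
- *disjoint copies of subtrees of $T-h$, in which the terminals are retained and the Steiner vertices are new.*

*Proof.* If $|P|=1$, one edge suffices. Otherwise, let $g$ be the first branch vertex seen from $h$, at distance $\sigma$. Divide the branches beyond $g$ into two nonempty groups, with terminal sets $P_1$ and $P_2$.

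Let $T_i$ be the minimal subtree spanning $P_i$. Let $e_i$ be the length of the path from $g$ to $T_i$, and let $d_i$ be the distance from the end of this path to $P_i$. Then
$$c(T)=\sigma+\sum_{i=1}^2\big(e_i+c(T_i)\big),\qquad 2d_i\le c(T_i).$$
The inequality holds because either $T_i$ is a single terminal, or the end of the path has two edge-disjoint paths to $P_i$ in $T_i$.

There are two options. The first copies the part of $T$ from $g$ onwards and joins $h$ to its nearest terminal. Its extra cost is $\min_i(e_i+d_i)$. The second copies $T_1$ and $T_2$ separately and joins $h$ to a nearest terminal of each. Its extra cost is $\sigma+d_1+d_2$.

Weighting the options by $2/3$ and $1/3$ shows that one of them has extra cost at most
$$\tfrac13(e_1+e_2+d_1+d_2)+\tfrac13(\sigma+d_1+d_2)\le\tfrac13c(T).\qquad∎$$

*Proof of Theorem 3.* Apply Lemma 5 to a rational optimal BCR solution. Every Steiner vertex $v\notin U$ has $\rho(v)=2$, and hence a cover of value $y_v$. Glue these covers along the strands with both ends outside $U$.

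The resulting threads are paths. Each has at most one remaining strand, which leads to a vertex of $U$. Indeed, its connected component of $G-R-U$ has at most one edge to $U$, and two strands of one edge have intersecting labels.

Choose $N$ so that all weights are multiples of $1/N$, and split the threads into copies of weight $1/N$. Form the hypergraph of Section 3.3 with these changes:

- the vertices $h\in U$ are nodes, with $b_h=y_h$;
- all edges within $R\cup U$ are kept;
- a thread $\tau$ with a strand to $h\in U$ gets an edge $\tau h$ of weight $1/N$.

The proof of Lemma 8 still applies. We charge the kept edges according to $o_t$, and each edge $\tau h$ to its tail. A thread has no sink exactly when its strand to $U$ is outgoing, and then it receives its weight from that edge.

Divide the links by Lemma 9, which keeps all weights multiples of $1/N$. The constraint for $\{q,\tau\}$ shows that $\tau$ receives at most one edge to each terminal $q$, of weight $1/N$. So each thread, with its incident edges, is a tree $T_\tau$ of $G$ taken with weight $1/N$. These trees and the kept edges have total cost at most bcr. Let $\partial\tau=V(T_\tau)\cap(R\cup U)$.

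Build a new instance $G'$ from $G[R\cup U]$ as follows.

- If $\partial\tau\subseteq R$, add a copy of $T_\tau$ with new Steiner vertices.
- If $\partial\tau$ is a single vertex of $U$, add nothing.
- Otherwise, repeatedly prune the Steiner leaves of $T_\tau$ outside $U$, and add the tree given by Lemma 10.

Give all new vertices and edges weight $1/N$, and merge parallel edges as before. The resulting pair $(y',z')$ costs at most $\frac43\mathrm{bcr}$.

This pair is admissible. Let $S'$ meet $R$. The tree added for $\tau$ meets $R\cup U$ exactly in $\partial\tau$. It therefore contributes at most $(|S'\cap\partial\tau|-1)^+/N$ to $z'(E(S'))-y'(S')$, with equality for $S'=V(G')$. In the feasible hypergraph, $\tau$ makes exactly this contribution to the set consisting of $S'\cap(R\cup U)$ and all threads adjacent to that set. This proves the inequalities and the equation.

The instance $G'$ has no claw centre. By Theorem 1 for admissible pairs, it has a HYP solution of cost at most $\frac43\mathrm{bcr}$. (No path is bought here, so the connectivity of $G'$ is immaterial.) Each component of $G'$ maps onto a subgraph of $G$ containing a component with the same terminals and no larger cost. ∎

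## 6 Three terminals

Let $R=\{t_1,t_2,t_3\}$, and write $o_i$ and $D_{ij}$ for $o_{t_i}$ and $D_{t_it_j}$. We need one lemma on minors.

**Lemma 11.** *Let $H$ contain vertices $u_i,t_i$ for $i=1,2,3$, and a $u_i$–$t_j$ path $Q_{ij}$ for all $i\ne j$. Suppose that $Q_{ij}$ and $Q_{jl}$ are disjoint whenever both are defined. Then $H$ has a minor model of the cycle $u_1t_2u_3t_1u_2t_3$ in which each branch set contains the vertex of the same name.*

*Proof.* Contract edges for as long as such paths exist between the images of the six vertices. Let $\{i,j,k\}=\{1,2,3\}$. The path $Q_{ij}$ can meet only $Q_{ik}$ and $Q_{kj}$, and these two are disjoint. In particular $u_i\ne t_j$.

Every edge of $Q_{ij}$ has one end on $Q_{ik}$ and the other on $Q_{kj}$. Otherwise its ends would lie on at most one other path, and contracting it would preserve the hypothesis. Hence the second vertex of $Q_{ij}$ lies on $Q_{kj}$. It is not $u_k$, because $u_k$ lies on $Q_{ki}$, which is disjoint from $Q_{ij}$.

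Take the branch sets $\{u_1\},\{u_2\},\{u_3\}$ and $Q_{12}-u_1$, $Q_{23}-u_2$, $Q_{31}-u_3$. They are pairwise disjoint, and the first edges of the six paths supply the cycle. ∎

*Proof of Theorem 4.* Suppose that $G$ has no rooted butterfly minor. By continuity we may assume $c>0$. Among all systems, choose one that minimizes $c(z)$. Its cost is at most bcr.

Every system with this $(y,z)$ is reduced, since otherwise the last step of Lemma 5 would lower the cost. We take the lexicographic one, which is also acyclic.

Suppose that at some Steiner vertex $h$ all three two-element labels occur. Let $R\setminus\{t_i\}$ be the label of a strand on $hu_i$. Then $(h,u_i)\in D_{ij}$ for $j\ne i$, so $u_1,u_2,u_3$ are distinct. By (1), there is a path $P_{ij}$ in $D_{ij}$ from $h$ through $u_i$ to $t_j$.

We claim that $P_{ij}$ and $P_{jl}$ share only $h$. Suppose that they share another vertex $p$. Follow $P_{ij}$ from $h$ to $p$, and then follow $P_{jl}$ backwards to $h$. The function $o_j$ is positive on every arc of this closed walk, so we may reverse a small amount of $o_j$ along it. The walk uses $(u_j,h)$ but not $(h,u_j)$, so $o_j(h,u_j)$ becomes positive. The other two orientations are already positive on $(h,u_j)$. The new system is not reduced, a contradiction.

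Lemma 11 now applies to the paths $P_{ij}-h$ in $G-h$. Adding $h$ gives a rooted butterfly minor, which is impossible.

Thus at every Steiner vertex $v$ some two-element label is missing, say $\{t_1,t_3\}$. On $[0,y_v]$, lay out the strands labelled $\{t_1,t_2\}$ from the left and those labelled $\{t_2,t_3\}$ from the right. Place the strands labelled $\{t_2\}$ between these two groups. Place those labelled $\{t_1\}$ just after the first group, and those labelled $\{t_3\}$ just before the second.

Each terminal occurs in labels of total weight at most $y_v$, so this gives a cover of value $y_v$. Proposition 7 yields $\mathrm{hyp}\le\mathrm{bcr}$.

Conversely, fix a rooted butterfly minor. Give cost 0 to a spanning tree of each branch set, 1 to the spokes, 2 to the rim edges, and 8 to all other edges. Connecting two terminals costs at least 4, and connecting all three costs at least 8. So $c(C)\ge4(|R(C)|-1)$ for every component $C$, and $\mathrm{hyp}\ge8$.

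With root $t_1$, send half a unit along each of the paths
$$t_2v_3t_1,\qquad t_2v_1hv_2t_1,\qquad t_3v_2t_1,\qquad t_3v_1hv_3t_1.$$
Each of the two flows needs capacity at most $1/2$ on every edge of the butterfly, and they use each edge in a common direction. Hence $\mathrm{bcr}\le15/2$. ∎

## 7 A tight example

We prove Theorem 2. Fix $k\ge3$ and put $\delta=1/(k-2)$. The Steiner vertices are $h,v_1,\dots,v_k$. The terminals are $r$ and a vertex $t_{ij}$ for each pair $1\le i<j\le k$. Join $h$ to every $v_i$, and join $t_{ij}$ to $v_i$ and $v_j$, all at cost 1. Join $h$ to $r$ at cost $\delta$. For $k=3$ this is the example in [6, Figure 1].

The graph $G-h-r$ is a subdivision of $K_k$, so $\rho(h)=k$. Also $d(h)=\delta$, and $h$ is the only claw centre.

Set $z_{hr}=y_h=1$, and give all other edges and Steiner vertices the value $1/2$. Then $z(E)=y(V)-1$. To check the inequalities, consider a set $S$.

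- If $h\in S$, each $v_i\in S$ accounts for $1/2$ in $z(E(S))$, and each terminal for at most 1. So $z(E(S))\le y(S)-1$.
- If $h\notin S$ and $S$ contains a terminal, the edges at that terminal contribute at most $y(S\setminus R)$. Every other terminal accounts for at most 1.
- All remaining sets span no edge.

So $(y,z)$ is feasible, with $c(z)=\binom k2+\frac k2+\delta$.

We claim that every component $C$ has $c(C)\ge(1+\delta)(|R(C)|-1)$. This is clear for a single terminal. Otherwise, let $C$ contain $m$ of the terminals $t_{ij}$ and $\ell$ of the vertices $v_i$.

If $h\notin C$, then $C$ is a star with $m\le k-1$ leaves and cost $m$, and the claim holds. If $h\in C$, then
$$m\le\ell(k-1)-\binom\ell2\le\ell(k-2)+1,$$
so $m\delta\le\ell+\delta$. When $r\in C$, the cost is $m+\ell+\delta\ge(1+\delta)m$. When $r\notin C$, it is $m+\ell\ge(1+\delta)(m-1)$. This proves the claim.

The equality constraint of HYP now gives
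$$\mathrm{hyp}\ge(1+\delta)\binom k2=c(z)+\tfrac12.$$
On the other hand, Theorem 1 applied to an optimal solution gives $\mathrm{hyp}\le\mathrm{bcr}+(k/2-1)\delta=\mathrm{bcr}+\frac12$. Hence $(y,z)$ is optimal, and equality holds throughout. ∎

## 8 Final remarks

Theorem 1 applies to every instance, but its error term can be large when many claw centres lie far from the terminals. It therefore does not improve the universal factor $12/7$ of [16]. We answer the question of [6] only for the class in Theorem 3, and we do not know whether $4/3$ is best possible there. Theorem 4 suggests a second problem.

**Question.** For an arbitrary number of terminals, does a gap between bcr and hyp always force a rooted butterfly minor?
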